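# A MULTISTEP RELAXATION PROCESS OF OPTIMAL ORDER FOR SET-VALUED OPERATORS OF THE MONOTONE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a set-valued self-map of a convex subset $X$ of a Hilbert space, satisfying Dunn's monotonicity condition at $\bar x$ with a known constant $C\in[2/3,1)$, and let $\tilde T$ be a branch of $T$ that is bounded on bounded sets. We construct a process with $x_{n+1}\in\operatorname{conv}\{x_0,\tilde Tx_0,\dots,\tilde Tx_n\}$ whose error is governed by the Kolmogorov widths of the range of $\tilde T$ near $\bar x$. It needs to know neither these widths nor $X$. The error is always $O(n^{-1/2})$. With no continuity assumption, it is $o(n^{-1/2})$ if $\tilde T$ is compact near $\bar x$, it is $O(n^{-1/2-\kappa})$ if the widths of the range are $O(k^{-\kappa})$, and it decays geometrically if $\tilde T$ is Lipschitz at $\bar x$ modulo a finite-dimensional subspace. On every bounded symmetric convex $X$, for tolerances up to one eighth of its radius, the worst-case number of evaluations is optimal within an absolute factor among deterministic processes of this form.

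## 1. Introduction

Let $X$ be a convex set in a real Hilbert space $H$; a complex space is regarded as real, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Suppose that $T:X\to2^X$, $\bar x\in X$ and $C<1$ satisfy

$$\langle \xi-\bar x,\,x-\bar x\rangle\le C\|x-\bar x\|^2\qquad(x\in X,\ \xi\in Tx).\tag{1.1}$$

Then $\bar x$ is the only possible fixed point of $T$. Fix a single-valued branch $\tilde T$ that is bounded on bounded subsets of $X$. Since (1.1) persists when $C$ is increased, we take $2/3\le C<1$ throughout, and write $\mu=1-C$.

Continuing work of Bruck [2], Williamson [16] and his own [6], Dunn [7] gave a rule, based on $C$ and the observed residuals, for choosing the parameters in

$$x_{n+1}=x_n+\omega_n(\tilde Tx_n-x_n),\qquad 0\le\omega_n\le1.\tag{1.2}$$

He proved that it yields $\|x_n-\bar x\|=O(n^{-1/2})$. The estimate becomes $o(n^{-1/2})$ when $\bar x$ is both a fixed point and a point of continuity of $\tilde T$, and convergence is geometric when $\|\tilde Tx-\bar x\|\le L\|x-\bar x\|$. Adaptive rules in smooth Banach spaces were studied by Kazimierski [11]. For gradient fields satisfying the analogous monotonicity and Lipschitz conditions in high dimension, Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [9] showed that a constant step is exactly optimal. For discontinuous maps, however, no choice of $\omega_n$ improves on $n^{-1/2}$ in general, even in the plane (Note 2.2).

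Faster methods are available when evaluation points can be chosen freely in a known domain. These include the finite-dimensional cutting-plane methods [13], [15], their application to contractions [10], and the variants of Rodomanov and Nesterov [14] and Gladin [8], designed for large dimension. Bullins, Guzmán, Martínez-Rubio and Molina [3] obtain rates better than $n^{-1/2}$ for Lipschitz convex minimization in nondual geometries, including examples built on compact Sobolev embeddings.

A virtue of (1.2) is that it stays in $X$ without any description of $X$. This virtue is shared by every deterministic rule that selects

$$x_{n+1}\in\operatorname{conv}\{x_0,\tilde Tx_0,\dots,\tilde Tx_n\}\tag{1.3}$$

from the values already observed. After Mann [12], we call such a rule a *mean value process*. Our purpose is to determine how fast these processes can be.

The Kolmogorov widths of a bounded set $K\subset H$ are

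$$d_k(K)=\inf_{\dim V\le k}\ \sup_{p\in K}\operatorname{dist}(p,V),$$

where $V$ ranges over linear subspaces. Given $x_0\in X$, choose $E>0$ with $E\ge2\|x_0-\bar x\|$. By (1.1), any positive $E\ge2\|\tilde Tx_0-x_0\|/\mu$ will do. Put

$$X_0=\{x\in X:\|x-\bar x\|\le E\},\qquad M=\max\Big\{E,\ \sup_{x\in X_0}\|\tilde Tx-\bar x\|\Big\},$$

and, for $r>0$,

$$K(r)=\Big\{\frac{r\,(\tilde Tx-\bar x)}{\max\{r,\|x-\bar x\|\}}:x\in X_0\Big\},\qquad m(r)=\min\big\{k\ge1:d_{k-1}(K(r))<r\sqrt{\mu k}\big\}.\tag{1.4}$$

Theorem 2.1 provides a mean value process, using only $C$ and $E$, which computes bounds $\beta_n\ge\|x_n-\bar x\|^2$ such that

$$n\le\frac c\mu\int_{\sqrt{\beta_n}}^{4M}m(r)\,\frac{dr}r\tag{1.5}$$

with an absolute constant $c$. The hypotheses are those of [7, Theorem 2.1]. All three of Dunn's rates follow from (1.5), as do the faster rates for discontinuous maps stated in the abstract.

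Theorem 2.2 proves a reverse inequality for every mean value process, on classes defined by nested symmetric convex bounds on the range. The two theorems agree in their dependence on $C$ as well as on the tolerance. For example, on the unit ball of $\mathbb R^d$ the optimal number of evaluations for a small tolerance $\varepsilon$ is of exact order $d(1-C)^{-1}\log(1/\varepsilon)$. The lower bound holds even for a process that is told $\bar x$, so it comes from the restriction (1.3) itself.

Only evaluations of $\tilde T$ are counted. Our process stores its history and solves finite-dimensional convex programs, so its steps cost more than those of (1.2), and its constants are much larger than those in [7].

Several ingredients are borrowed. The averaging of balls that contain $\bar x$ is implicit in [7] and is the basis of the optimization methods in [1], [5]. Lemma 2.3 adapts the volume reduction principle for inscribed ellipsoids due to Tarasov, Khachiyan and Erlikh [15]. A Gaussian relative entropy takes the place of volume, much as in confidence-weighted learning [4]. The lower bound uses a resisting oracle in the sense of [13], together with Auerbach's device of maximizing a determinant.

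## 2. Results

The letter $c$ denotes positive absolute constants, not always the same. If $r\le t$, each point of $K(r)$ is obtained from the corresponding point of $K(t)$ by multiplication by a factor in $[r/t,1]$. Hence $d_k(K(r))$ is nondecreasing in $r$, while $d_k(K(r))/r$ is nonincreasing. Since also $d_0(K(r))\le M$,

$$m\text{ is nonincreasing},\qquad m(r/2)\le4m(r),\qquad m(r)\le1+\frac{M^2}{\mu r^2}.\tag{2.1}$$

The process keeps a finite list of balls, with centers $p_0=x_0$, $p_i=\tilde Tx_{i-1}$ and squared radii $\gamma_i$. Put $f_i(z)=\gamma_i-\|z-p_i\|^2$. For a probability vector $\lambda$, put

$$z(\lambda)=\sum\lambda_ip_i,\qquad\beta(\lambda)=\sum\lambda_if_i(z(\lambda)).$$

Expanding the squares gives

$$\beta(\lambda)=\|z(\lambda)-x\|^2+\sum\lambda_if_i(x)\qquad(x\in H).\tag{2.2}$$

Thus $\beta(\lambda)$ bounds the squared error of $z(\lambda)$ whenever all the balls contain $\bar x$.

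The weights are chosen as follows. Let $H_0$ be the span of the current centers. By a *positive quadratic* on $H_0$ we mean a function

$$Q(p)=\|B(p-y)\|^2+\nu^2,$$

where $B$ is symmetric positive definite on $H_0$, $y\in H_0$ and $\nu>0$. Its cost is

$$\Delta(Q)=\operatorname{tr}(B^2-I)-\log\det B^2-\log\nu^2\ \ge\ -\log\nu^2.$$

Given $\sigma>0$, consider the program

$$\Phi=\max\Big\{\frac s{\sigma^2}-\Delta(Q):\ z\in H_0,\ s\in\mathbb R,\ \ s+2\sigma\sqrt{Q(p_i)}\le f_i(z)\ \text{ for all }i\Big\}.\tag{2.3}$$

This is a convex program in the variables $(z,s,B,By,\nu)$, and it is strictly feasible. The constraint with $i=0$ bounds the objective above by

$$\frac{\gamma_0-\|z-p_0\|^2}{\sigma^2}-\frac{\|Bp_0-By\|+\nu}{\sigma}-\Delta(Q).$$

Consequently the feasible superlevel sets are compact. A maximizer $(z,s,Q)$ and Lagrange multipliers $\lambda_i/\sigma^2\ge0$ therefore exist, and stationarity in $s$ gives $\sum\lambda_i=1$. Define

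$$h(\lambda,\sigma)=\inf_Q\Big\{\frac2\sigma\sum\lambda_i\sqrt{Q(p_i)}+\Delta(Q)\Big\},$$

which is nonincreasing in $\sigma$. Weak duality says that

$$\Phi\le\beta(\lambda)/\sigma^2-h(\lambda,\sigma)\tag{2.4}$$

for every probability vector $\lambda$. For the multiplier vector, equality holds in (2.4), $z=z(\lambda)$, and the optimal $Q$ attains $h(\lambda,\sigma)$. Writing $\beta=\beta(\lambda)$ for this vector, we have by complementary slackness

$$\beta-s=2\sigma\sum\lambda_i\sqrt{Q(p_i)}.\tag{2.5}$$

**The process.** Start with one ball, $p_0=x_0$ and $\gamma_0=E^2/2$, and with $r=E$ and $\sigma=\sigma_0=E\sqrt\mu$. A *pass* solves (2.3), obtains $z,s,\lambda,\beta$, and then performs one of three operations.

- **(I)** If $\beta\le r^2/16$, add $r^2/16$ to every $\gamma_i$, and then halve $r$.
- **(II)** If $\beta>r^2/16$ and $s<C\beta$, halve $\sigma$.
- **(III)** Otherwise, take $z$ as the next iterate $x_n$ and put $\beta_n=\beta$. Append the ball with $p_{n+1}=\tilde Tx_n$ and $\gamma_{n+1}=\|\tilde Tx_n-x_n\|^2+C\beta_n$.

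The first pass of type III returns the given point $x_0$. Since $z=z(\lambda)$, the later iterates satisfy (1.3) and so lie in $X$.

**Lemma 2.1.** *At every pass, $f_i(\bar x)\ge0$ for all $i$, and $s\le r^2/2$. At the pass that produces $x_n$,*

$$\|x_n-\bar x\|^2\le\beta_n\le r^2.\tag{2.6}$$

*Moreover, at every pass and for every $t\ge r$, there is a subspace $V$ with $\dim V\le m(t)$ and*

$$\sum\lambda_i\operatorname{dist}(p_i-\bar x,V)\le\big[\mu\, m(t)\,(t^2+16\beta)\big]^{1/2}.\tag{2.7}$$

**Proof.** We show by induction that $f_i(\bar x)\ge0$ for all $i$ and that $\min_{\lambda'}\beta(\lambda')\le r^2/2$. The second inequality implies $s\le r^2/2$, because $s\le\sum\lambda_i'f_i(z)\le\beta(\lambda')$ for every probability vector $\lambda'$.

Both assertions hold initially, and II does not affect them. After I, the vector $\lambda$ has $\beta(\lambda)\le r^2/8=(r/2)^2/2$, and every $f_i$ has increased. In case III we have $\beta\le s/C\le r^2$, so (2.2) gives (2.6). The new ball satisfies

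$$f_{n+1}(\bar x)=\|x_n-\bar x\|^2-2\langle\tilde Tx_n-\bar x,x_n-\bar x\rangle+C\beta_n\ge(1-C)\|x_n-\bar x\|^2\ge0,$$

and appending it cannot increase $\min\beta(\lambda')$. This completes the induction. In particular, all iterates lie in $X_0$.

For $i\ge1$, put $e_i=\|x_{i-1}-\bar x\|$. If no operation I has occurred since ball $i$ was appended, then $e_i\le r$ by (2.6). Otherwise the first such operation added at least $e_i^2/16$ to $f_i(\bar x)$. In both cases,

$$\max\{t,e_i\}^2\le t^2+16f_i(\bar x).$$

By (1.4), some subspace of dimension at most $m(t)-1$ lies within distance $\sqrt{\mu m(t)}\max\{t,e_i\}$ of $p_i-\bar x$ for every $i\ge1$. Adjoin $x_0-\bar x$ to it to obtain $V$. Now (2.7) follows from the Schwarz inequality and $\sum\lambda_if_i(\bar x)\le\beta$. Q.E.D.

**Lemma 2.2.** *At any pass, let $V$ be a subspace with $\dim V\le k$, where $k\ge1$, and put $\delta=\sum\lambda_i\operatorname{dist}(p_i-\bar x,V)$. Then*

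$$h(\lambda,\tau)\le h(\lambda,2\tau)+\delta/\tau+5k\qquad(\tau>0)\tag{2.8A}$$

*and*

$$\beta-s\le2\sigma\delta+10\sigma^2k.\tag{2.8B}$$

**Proof.** For each positive quadratic $Q$ we construct another, $\hat Q$, such that

$$\sqrt{\hat Q(p_i)}\le\tfrac12\sqrt{Q(p_i)}+\tfrac12\operatorname{dist}(p_i-\bar x,V),\qquad\Delta(\hat Q)\le\Delta(Q)+5k.\tag{2.9}$$

We may assume $B\le I$, since lowering to $1$ the eigenvalues that exceed $1$ increases neither $Q$ nor $\Delta(Q)$. Let $P$ be the orthogonal projection onto $H_0$, and let $F$ be the span of $PV$ and $P\bar x-y$. Then $\dim F\le k+1$ and $\operatorname{dist}(p_i-y,F)\le\operatorname{dist}(p_i-\bar x,V)$.

Let $A$ equal $I/2$ on $F$ and $I$ on $H_0\ominus F$, and put

$$\hat Q(p)=\|BA(p-y)\|^2+\nu^2/4.$$

This is a positive quadratic with operator $(AB^2A)^{1/2}$. The triangle inequality gives the first part of (2.9). Since $\operatorname{tr}(AB^2A)\le\operatorname{tr}B^2$, the cost rises by at most $(\dim F+1)\log4\le5k$, which is the second part.

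Inserting $\hat Q$ in the definition of $h(\lambda,\tau)$ and taking the infimum over $Q$ gives (2.8A). If $Q$ is optimal in (2.3), it attains $h(\lambda,\sigma)$. Comparison with $\hat Q$, using (2.5), then gives

$$\frac{\beta-s}{\sigma^2}\le\frac{\beta-s}{2\sigma^2}+\frac\delta\sigma+5k,$$

which is (2.8B). Q.E.D.

**Corollary 1.** *At every pass,*

$$\beta\le13M^2\qquad\text{and}\qquad\sigma\ge\tau(r):=\frac r{128}\sqrt{\frac{\mu}{m(r)}}.\tag{2.10}$$

*At a pass of type II, for every $t\ge r$,*

$$\frac\beta{\sigma^2}\le\max\Big\{\frac{t^2}{16\sigma^2},\ \frac{256\,m(t)}\mu\Big\}.\tag{2.11}$$

*The process generates an infinite sequence $\{x_n\}$.*

**Proof.** Taking $V=\{0\}$ and $k=1$ in (2.8B) gives $\beta\le E^2/2+2\sigma M+10\sigma^2\le13M^2$.

Consider a pass of type II and a number $t\ge r$ with $\beta>t^2/16$. By (2.7) and (2.8B),

$$\mu\beta<\beta-s\le2\sigma\sqrt{32\mu\, m(t)\beta}+10\sigma^2m(t).$$

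Thus $\eta=\sigma\sqrt{m(t)/(\mu\beta)}$ satisfies $1<12\eta+10\eta^2$, so $\eta>1/16$. This proves (2.11).

The choice $t=r$ is always allowed in this argument, and it shows that $\sigma>2\tau(r)$ before each halving of $\sigma$. The function $\tau$ is strictly increasing and $\sigma_0\ge\tau(E)$, so (2.10) follows by induction.

After an operation I, every $f_i(\bar x)$ is at least $r^2/4$, with the new value of $r$. By (2.2), I cannot recur until a ball has been appended. By (2.10), II can occur only finitely often while $r$ is fixed. Hence III occurs infinitely often. Q.E.D.

**Lemma 2.3.** *Operation I increases $\Phi$ by $r^2/(16\sigma^2)$, operation II increases it by at most $3\beta/\sigma^2$, and operation III decreases it by at least $1/6$. Here $r$, $\sigma$ and $\beta$ have their values before the operation.*

**Proof.** Operation I merely translates the feasible values of $s$. For II, inequality (2.4) with the old multiplier vector bounds the new value by

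$$4\beta/\sigma^2-h(\lambda,\sigma/2)\le4\beta/\sigma^2-h(\lambda,\sigma)=\Phi+3\beta/\sigma^2.$$

For III, let $(z,s,Q)$ and $(z',s',Q')$ be the maximizers before and after the operation, with values $\Phi$ and $\Phi'$. Let $H_1\supset H_0$ be the new span. Extend $Q$ to $H_1$ by taking $B=I$ on $H_1\ominus H_0$, which leaves its cost unchanged.

Write $\hat p=(p,1)\in H_1\oplus\mathbb R$. The formula $Q(p)=\langle S\hat p,\hat p\rangle$ identifies positive quadratics on $H_1$ with positive definite operators $S$ on $H_1\oplus\mathbb R$. Under this identification $\det S=\nu^2\det B^2$, so

$$\Delta(Q)=\operatorname{tr}\big(\Pi(S-I)\Pi\big)-\log\det S,$$

where $\Pi$ is the projection onto $H_1$. Let $S$ and $S'$ correspond to $Q$ and $Q'$. Put

$$u_i=\frac{f_i(z)-s}{2\sigma},\qquad u_i'=\frac{f_i(z')-s'}{2\sigma},\qquad v=\frac1\sigma\Big(z'-z,\ \frac{s+\|z\|^2-s'-\|z'\|^2}2\Big).$$

Then $u_i'-u_i=\langle\hat p_i,v\rangle$ for every $i$. For the new index $i=n+1$ we have $f_i(z)=C\beta\le s$, and therefore

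$$\langle\hat p_i,v\rangle\ge u_i'\ge\langle S'\hat p_i,\hat p_i\rangle^{1/2}>0.$$

By the Schwarz inequality,

$$\langle S'^{-1}v,v\rangle\ge1.\tag{2.12}$$

Simultaneous diagonalization gives an invertible $W$ and a positive diagonal $D$ with $S=WDW^*$ and $S'=WD^{-1}W^*$. Put $G=WW^*$ and

$$S''=\frac{S+S'+6G+v\otimes v}8,\qquad z''=\frac{z+z'}2,\qquad s''=\frac{s+s'}2+\frac{\|z-z'\|^2}4.$$

For an old index $i$, the Schwarz inequality gives

$$\langle G\hat p_i,\hat p_i\rangle\le\langle S\hat p_i,\hat p_i\rangle^{1/2}\langle S'\hat p_i,\hat p_i\rangle^{1/2}\le u_iu_i'.$$

Hence

$$\langle S''\hat p_i,\hat p_i\rangle^{1/2}\le\Big[\frac{u_i^2+u_i'^2+6u_iu_i'+(u_i'-u_i)^2}8\Big]^{1/2}=\frac{u_i+u_i'}2=\frac{f_i(z'')-s''}{2\sigma}.$$

So $(z'',s'',S'')$ satisfies the old constraints.

We next estimate its objective value. Since $G\le(S+S')/2$,

$$\operatorname{tr}\Pi S''\Pi\le\tfrac12\operatorname{tr}\Pi(S+S')\Pi+\frac{\|z-z'\|^2}{8\sigma^2}.$$

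With $w=W^{-1}v$, we also have $S''=W(I+N)W^*$, where

$$N=\tfrac18\big(D+D^{-1}-2I+w\otimes w\big)\ge0.$$

If $\theta$ is the largest entry of $D$, then (2.12) gives $\|w\|^2\ge1/\theta$. Therefore

$$\det(I+N)\ge1+\operatorname{tr}N\ge1+\tfrac18(\theta+2/\theta-2)>1.1,$$

and so $\det S''\ge1.1\sqrt{\det S\det S'}$. The extra term in $s''/\sigma^2$ outweighs the extra term in the trace. The objective value of $(z'',s'',S'')$ is thus at least $\frac12(\Phi+\Phi')+\log1.1$.

Finally, project $z''$ onto $H_0$ and compress $S''$ to $H_0\oplus\mathbb R$. The old constraints remain satisfied. The cost does not increase, by Fischer's inequality (a positive definite block matrix has determinant at most the product of the determinants of its diagonal blocks) and the inequality $a-1-\log a\ge0$. Hence $\Phi\ge\frac12(\Phi+\Phi')+\log1.1$, which gives $\Phi'\le\Phi-1/6$. Q.E.D.

**Theorem 2.1.** *Let $X$ be a convex subset of a Hilbert space, let $T:X\to2^X$ satisfy (1.1) with $2/3\le C<1$, and let $\tilde T$ be a branch of $T$ that is bounded on bounded sets. Let $x_0\in X$, $E>0$ and $E\ge2\|x_0-\bar x\|$. Then the process I–III satisfies (1.3), and for every $n\ge0$,*

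$$\|x_n-\bar x\|^2\le\beta_n\le E^2,\qquad n\le\frac c{1-C}\int_{\sqrt{\beta_n}}^{4M}m(r)\,\frac{dr}r,\tag{2.13}$$

*where $c$ is an absolute constant. In particular, $\beta_n\to0$.*

**Proof.** Only the bound on $n$ remains to be shown. Choose $t_0\in[M,2M)$ such that $t_0/E$ is a power of $2$, and put

$$t_j=2^{-j}t_0,\qquad m_j=m(t_j),\qquad\tau_j=\tau(t_j).$$

By (2.1) and the definition of $\tau$,

$$2\le\tau_{j}/\tau_{j+1}\le4,\qquad t_j^2/\tau_j^2=128^2m_j/\mu.\tag{2.14}$$

Consider the passes up to and including the one that produces $x_n$, and let $r=t_J$ at this last pass. By (2.10), $\sigma\ge\tau_J$ throughout. We bound the increases of $\Phi$ by means of Lemma 2.3, and then its first and last values.

For each $j<J$, operation I occurs at most once with $r=t_j$. By (2.10) and (2.14), it adds at most $cm_j/\mu$ to $\Phi$.

An operation II with $\sigma>\tau_0$ adds at most $39M^2/\sigma^2$. These bounds form a geometric progression, with sum at most $cm_0/\mu$. Every other operation II has $\tau_{j+1}<\sigma\le\tau_j$ for some $0\le j<J$, and there are at most two for each $j$. In this case $\tau(r)\le\sigma\le\tau(t_j)$, so $r\le t_j$. By (2.11) with $t=t_j$, and (2.14), the increase is at most $cm_j/\mu$. Since $n$ operations III precede the last pass,

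$$\Phi_{\rm last}\le\Phi_{\rm first}-\frac n6+\frac c\mu\sum_{j=0}^Jm_j.\tag{2.15}$$

At the first pass, $\beta/\sigma_0^2=1/(2\mu)$ and

$$h(\lambda,\sigma_0)\ge\min_{\nu>0}\,(2\nu/\sigma_0-2\log\nu)=2-2\log\sigma_0.$$

Thus

$$\Phi_{\rm first}\le\frac1{2\mu}+2\log\sigma_0.\tag{2.16}$$

Now let $\lambda$ be the multiplier vector at the last pass. Equality in (2.4) gives

$$\Phi_{\rm last}\ge-h(\lambda,\sigma)\ge-h(\lambda,\tau_J).$$

At this pass $\beta\le t_J^2$. So for $1\le j\le J$, (2.7) supplies a subspace of dimension at most $m_j$ with $\delta\le t_j\sqrt{17\mu m_j}\le c\,m_j\tau_j$. Two applications of (2.8A) yield

$$h(\lambda,\tau_j)\le h(\lambda,4\tau_j)+cm_j\le h(\lambda,\tau_{j-1})+cm_j.$$

The quadratic $Q(p)=\|p-P\bar x\|^2+\sigma_0^2$, with $P$ the projection onto $H_0$, shows that

$$h(\lambda,\tau_0)\le4M/\tau_0-2\log\sigma_0\le cm_0/\mu-2\log\sigma_0.$$

Consequently

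$$\Phi_{\rm last}\ge2\log\sigma_0-\frac c\mu\sum_{j=0}^Jm_j.\tag{2.17}$$

Inequalities (2.15)–(2.17) give $n\le(c/\mu)\sum_{j=0}^Jm_j$. Since $m_j\le4m(r)$ on $[t_j,2t_j]$, while $\sqrt{\beta_n}\le t_J$ and $2t_0<4M$, this implies (2.13). Q.E.D.

**Corollary 2.** *Under the hypotheses of Theorem 2.1, the one process I–III has all of the following properties.*

(a) $\|x_n-\bar x\|\le cM/(\mu\sqrt n)$ *for $n\ge1$.*

(b) *Let*

$$\chi=\inf_{t>0,\ k\ge0}d_k\big(\{\tilde Tx-\bar x:x\in X_0,\ \|x-\bar x\|\le t\}\big).$$

*Then $\limsup\sqrt n\,\|x_n-\bar x\|\le c\chi/\mu$. In particular, the error is $o(n^{-1/2})$ if $\tilde T$ maps some neighborhood of $\bar x$ in $X$ into a compact set. The same is true if $\tilde T$ is continuous at $\bar x$, whether or not $\tilde T\bar x=\bar x$.*

(c) *Suppose that $\tilde Tx-\bar x\in\|x-\bar x\|^\alpha K$ on $X_0\setminus\{\bar x\}$, where $0\le\alpha<1$, $K$ is bounded, and $d_k(K)=O(k^{-\kappa})$ with $\kappa\ge0$. Then*

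$$\|x_n-\bar x\|=O\big(n^{-(\kappa+1/2)/(1-\alpha)}\big).$$

(d) *Suppose that $\operatorname{dist}(\tilde Tx-\bar x,V)\le L\|x-\bar x\|$ on $X_0\setminus\{\bar x\}$, where $V$ is a subspace of finite dimension $d$. Then*

$$\|x_n-\bar x\|\le4M\exp\Big(-\frac{c\,\mu^2n}{\mu(d+2)+L^2}\Big).$$

**Proof.** In each case we insert a bound for $m$ in (2.13). For (a), (2.1) gives $m(r)\le17M^2/(\mu r^2)$ when $r\le4M$.

For (b), let $\chi'>\chi$, and choose $t$ and $k$ for which the indicated width is below $\chi'$. The points of $K(r)$ arising from $\|x-\bar x\|>t$ have norm at most $rM/t$. So for small $r$ we have $d_k(K(r))\le\chi'$, and hence $m(r)\le k+1+\chi'^2/(\mu r^2)$. It follows that

$$n\beta_n\le c\chi'^2/\mu^2+O\big(\beta_n(1+|\log\beta_n|)\big).$$

Now let $n\to\infty$ and then $\chi'\downarrow\chi$. In both special cases $\chi=0$.

For (c), allowing one dimension for $\tilde T\bar x-\bar x$, we have $d_{k+1}(K(r))\le r^\alpha d_k(K)$. Hence $m(r)=O(r^{-(1-\alpha)/(\kappa+1/2)})$ as $r\to0$.

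For (d), in the same way, $d_{d+1}(K(r))\le Lr$, so $m(r)\le d+2+L^2/\mu$. Q.E.D.

Part (d) with $d=0$ is the Lipschitz case of [7]. With $L=0$ it covers every locally bounded branch, in the sense of Theorem 2.1, on a finite-dimensional space.

We turn to lower bounds. Let $\{K_r\}_{r>0}$ be nonempty bounded convex sets, symmetric about $0$, such that

$$(r/t)K_t\subset K_r\subset K_t\qquad(0<r\le t).\tag{2.18}$$

Examples are $K_r=r^\alpha K$ with $0\le\alpha\le1$ and $K$ bounded, convex and symmetric. Put $K_0=\bigcap_{r>0}K_r$ and

$$m_K(r)=\min\{k\ge1:d_{k-1}(K_r)<r\sqrt{\mu k}\}.$$

As in (2.1), $m_K$ is nonincreasing, and $m_K(r/j)\le j^2m_K(r)$ for positive integers $j$. If

$$\tilde Tx-\bar x\in K_{\|x-\bar x\|}\qquad\text{for all }x,\tag{2.19}$$

then $K(r)\subset K_r$, so (2.13) holds with $m_K$ in place of $m$.

**Theorem 2.2.** *Let $2/3\le C<1$, let $\{K_r\}$ be as above, and suppose that $x_0\in K_R$ with $\|x_0\|=2R>0$. For every deterministic mean value process starting at $x_0$, there is a single-valued map $T:H\to K_R$ satisfying (1.1) and (2.19), with $\bar x=0=T0$, for which all iterates are nonzero and*

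$$n\ge\frac c{1-C}\int_{\|x_n-\bar x\|}^Rm_K(r)\,\frac{dr}r\qquad(n\ge0).\tag{2.20}$$

*Here $c>0$ is an absolute constant.*

**Proof.** Put

$$e=\frac{x_0}{2R},\qquad q=\frac{1-2\mu}{1+2\mu},\qquad t_l=q^lR,\qquad A_l=\frac{K_{t_l}}{2t_l}\qquad(l\ge0).$$

Since $\mu\le1/3$, we have $q\ge1/5$ and $\log(1/q)\le5\mu$. By (2.18), the sets $A_l$ increase with $l$, and all of them contain the unit vector $e$. Let $k_l$ be the largest $k\in\{1,2,4,\dots\}$ with

$$d_{6k}(A_l)>16\sqrt{\mu k},$$

or $0$ if there is none. The numbers $k_l$ are finite and nondecreasing. The successor $k'$ of $k_l$ in the sequence $0,1,2,4,\dots$ satisfies $d_{6k'}(K_{t_l})\le32t_l\sqrt{\mu k'}$. Therefore

$$m_K(t_l)\le1025k'\le2050(k_l+1).\tag{2.21}$$

*Choice of directions.* Whenever $k_l$ takes a new positive value $k$, we select a system $a_1,\dots,a_{3k}\in A_l$, which is kept until $k_l$ changes again. Let $U$ be the span of $e$ and all earlier systems, so that $\dim U\le3k-2$. Choose the $a_j$ so that the volume of the parallelepiped spanned by their projections onto $U^\perp$ is at least half its supremum over all choices in $A_l$. This supremum is positive because $d_{6k}(A_l)>0$.

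Replacing a single $a_j$ by an arbitrary element of $A_l$ shows that

$$\operatorname{dist}\big(a_j,\ U+\operatorname{span}\{a_i:i\ne j\}\big)\ge\tfrac12d_{6k}(A_l)>8\sqrt{\mu k}.$$

Hence there are vectors $b_j\in U^\perp$ with

$$\langle a_i,b_j\rangle=\delta_{ij},\qquad\|b_j\|\le\frac1{8\sqrt{\mu k}}.\tag{2.22}$$

*Definition of $T$.* We define $T$ at the iterates as the process produces them. A repeated iterate receives its previous value. New iterates are grouped into rounds $l=0,1,\dots$, with $k_l+1$ of them in round $l$. At the start of each round, set $\zeta=0$ and divide the current system, if there is one, into $k_l$ triples.

For each of the first $k_l$ new iterates $x$ of the round, take a triple not yet used in that round. Choose coefficients $\alpha_j$ on this triple so that

$$w=\sum\alpha_ja_j\ \text{ is orthogonal to }x\text{ and to }e,\qquad\sum|\alpha_j|=1.$$

This is possible because there are two homogeneous equations in three unknowns. Put $v=2\mu\sum(\operatorname{sgn}\alpha_j)b_j$. After reversing all three signs if necessary, $\langle\zeta,v\rangle\le0$. Define

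$$Tx=t_l(e+w),$$

and replace $\zeta$ by $\zeta+v$. For the last iterate of the round, use the same formula with $w=0$. At points that never occur as iterates, put $Tx=0$.

*Verification.* At every moment of round $l$ we have $\zeta\perp e$. By (2.22) and the choice of signs, $\|\zeta\|^2$ is at most the sum of the squared norms of its increments, which is at most $36\mu/64$. Thus

$$\|e+\zeta\|\le1+\mu/3.$$

Every $w$ formed so far from a triple in this round satisfies $\langle\zeta,w\rangle=2\mu$. A vector $w$ from an earlier round satisfies $|\langle\zeta,w\rangle|\le2\mu$ if it comes from the current system, and $\langle\zeta,w\rangle=0$ otherwise. Also $(1-2\mu)t_{l-1}=(1+2\mu)t_l$ for $l\ge1$, and $\langle e+\zeta,x_0\rangle=2R$. So when a new iterate $x$ of round $l$ is produced,

$$\langle e+\zeta,p\rangle\ge(1+2\mu)t_l$$

for $p=x_0$ and for every value $p$ of $T$ assigned so far. By (1.3), the same inequality holds for $p=x$. Since $(1+2\mu)(1-\mu)\ge1+\mu/3$, it follows that

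$$\|x\|\ge\frac{(1+2\mu)t_l}{1+\mu/3}\ge\frac{t_l}C.$$

Hence $x\ne0$, and

$$\langle Tx,x\rangle=t_l\langle e,x\rangle\le C\|x\|^2.$$

Moreover $e,w\in A_l$, so $Tx\in2t_lA_l=K_{t_l}\subset K_R\cap K_{\|x\|}$. This proves (1.1) and (2.19) at the iterates, and both are trivial elsewhere.

Finally, suppose that $x_n$ first occurred in round $l_*$. Then $\|x_n\|\ge t_{l_*}$ and $n\ge\sum_{l<l_*}(k_l+1)$. By (2.21),

$$\int_{t_{l+1}}^{t_l}m_K(r)\,\frac{dr}r\le5\mu\cdot25\,m_K(t_l)\le c\mu(k_l+1).$$

Summation over $l<l_*$ gives (2.20). Q.E.D.

**Corollary 3.** *Let $X$ be a bounded convex set, symmetric about $0$, with $\rho=\sup_{x\in X}\|x\|>0$, and let $2/3\le C<1$. Let $N(\varepsilon)$ be the least $n$ for which some deterministic mean value process guarantees $\|x_n-\bar x\|\le\varepsilon$ for all $x_0,\bar x\in X$ and all maps $\tilde T:X\to X$ satisfying (1.1). For $0<\varepsilon\le\rho/8$, the number $N(\varepsilon)$ lies between two positive absolute multiples of*

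$$\frac1{1-C}\int_\varepsilon^\rho\min\big\{k\ge1:d_{k-1}(X)<r\sqrt{(1-C)k}\big\}\,\frac{dr}r.$$

*The process I–III with $E=4\rho$ attains this order.*

**Proof.** Take $K_r=X$ for all $r$, so that the minimum under the integral is $m_K(r)$. With $E=4\rho$ we have $M=4\rho$ and $K(r)\subset2X$, whence $m\le4m_K$. Theorem 2.1 gives the upper bound with $16\rho$ as the upper limit of integration. Theorem 2.2, applied to a point $x_0$ of norm $\rho/2$, gives the lower bound with upper limit $\rho/4$. Since $m_K$ is nonincreasing and $\varepsilon\le\rho/8$, these two integrals differ by a factor of at most $7$. Q.E.D.

For the unit ball of $\mathbb R^d$ and $\varepsilon\le1/(8d)$, this gives the order $d(1-C)^{-1}\log(1/\varepsilon)$ mentioned in §1.

Theorem 2.2 also shows that the rates in Corollary 2(b) and (c) cannot be improved by mean value processes. Let $K$ be bounded, convex and symmetric, with $d_k(K)$ of exact order $k^{-\kappa}$. Taking $K_r=r^\alpha K$, with $\alpha<1$ and $R$ small, we obtain for each process a map whose errors are bounded below, for all $n\ge1$, by a positive multiple of the rate in (c). If instead $K$ is not relatively compact, the choice $K_r=K$ gives

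$$\liminf\sqrt n\,\|x_n-\bar x\|\ge\frac c\mu\inf_kd_k(K)>0.$$

**Note 2.1.** Dunn's error recursion is a case of (2.2) with two balls. Suppose that $\beta\ge\|x-\bar x\|^2$. Give weight $1-\omega$ to the ball with center $x$ and squared radius $\beta$. Give weight $\omega$ to the ball with center $\tilde Tx$ and squared radius $\|\tilde Tx-x\|^2+(2C-1)\beta$. Both contain $\bar x$, and the resulting bound is

$$(1-2\mu\omega)\beta+\omega^2\|\tilde Tx-x\|^2.$$

Up to scaling, this is the quantity minimized in [7, (2.3C), (2.4)]. By our (2.4), the present process minimizes $\beta(\lambda)-\sigma^2h(\lambda,\sigma)$, using all the balls.

**Note 2.2.** Corollary 2 cannot be achieved within the family (1.2). Let $X=\mathbb R^2$, let $\mathcal J$ be rotation through a right angle, and put

$$T0=0,\qquad Tx=Cx+\mathcal Jx/\|x\|\quad(x\ne0).$$

Then (1.1) holds with $\bar x=0$. For $x\ne0$ and every real $\omega$,

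$$\|x+\omega(Tx-x)\|^2=(1-\mu\omega)^2\|x\|^2+\omega^2\ge\big(\|x\|^{-2}+\mu^2\big)^{-1}.$$

So every sequence (1.2) with $x_0\ne0$ satisfies $\|x_n\|^2\ge(\|x_0\|^{-2}+\mu^2n)^{-1}$. For the same map, the process I–III converges geometrically, by Corollary 2(d).
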